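# An exponential lower bound for quantum polynomial optimization with classical sparse oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum versions of gradient descent and Newton's method store the iterate in the amplitudes of a state. Their cost is polylogarithmic in the dimension but exponential in the number of steps. We show that no quantum algorithm avoids exponential cost in the worst case when the coefficient matrix is given by the usual classical sparse-row oracles. We construct quartics on the real sphere in $2^{O(T)}$ variables, with bounded norm and sparsity $\mathrm{poly}(T)$, that have no saddle point below the initial value. Gradient descent reaches an approximate local minimum in $\mathrm{poly}(T)$ steps. Yet preparing any approximate stationary point below the initial value, or finding the sign of the minimum, takes $2^{\Omega(T)}$ quantum queries. A similar bound holds, at inverse polynomial accuracy, for polynomials of degree $\mathrm{poly}(T)$ that are strongly convex on a ball containing the initial guess and the local minimizer. Both results follow from a conservation law: a classical oracle can implement any sparse system of weight-preserving conversions between hidden quantum states without allowing weight to be created quickly.

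## 1. Introduction

A quantum computer can prepare the minimizer of a sparse, well-conditioned quadratic function in time polylogarithmic in the dimension [1]. Most objectives in optimization and machine learning are not quadratic, and it is natural to ask whether the speedup extends to them. Rebentrost, Schuld, Wossnig, Petruccione and Lloyd [2] gave quantum versions of gradient descent and Newton's method for sparse polynomials on the sphere. Each step consumes several copies of the current iterate, so the cost is exponential in the number of steps. Block-encodings improve the dependence on accuracy, but each step still uses the previous iterate several times [3].

Is this cost a defect of the methods or a property of the problem? The known evidence does not decide the question. The QMA-hardness invoked in [2] concerns global optimization, whereas the algorithms seek a local minimum near a good initial guess. Exponential lower bounds for nonlinear dynamics [4–8] use the rapid separation of nearby trajectories, but an optimizer need not follow any particular trajectory. Lower bounds for quantum convex optimization with classically specified points [9, 10] are polynomial and concern a different model.

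The no-cloning theorem suggests a different obstruction. The difficulty is that the polynomial is classical data, which can be read and copied freely. Query versions of no-cloning are known when an oracle verifies a hidden state [11, 12], and there are oracles that clone a state without making it easy to prepare [13, 14]. Here we need a classical oracle that allows a long list of prescribed conversions and offers no shortcut. Replacing a quantum oracle by a classical one can be difficult, as the history of QMA versus QCMA shows [15, 16].

In this work we construct such oracles and use them to prove two exponential lower bounds in the input model of [2]. The first concerns quartics with no saddle point below the initial value. It applies to every approximate stationary point in that region, and also to a single classical output bit. The second concerns polynomials of polynomially large degree that are strongly convex on a ball around the initial guess. In both cases the sparsity and condition number are polylogarithmic in the dimension $N$, while $N^{\Omega(1)}$ queries are necessary. These are worst-case query bounds, and they assume access to the rows of the given coefficient matrix only.

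The main idea is to assign weights to hidden states. In the quartic example, two states of weight $2^t$ can be converted into one of weight $2^{t+1}$. We implement each conversion by a sparse random graph whose edges carry products of hidden signs. We then show that a query creates at most one unit of weight, except with very small probability. The proof uses Zhandry's recording technique [17], in the form for Bernoulli variables used by Hamoudi and Magniez [18]. The new ingredient is a conserved quantity, defined as a minimum weight modulo the recorded edges. Our objectives borrow their chain shape from the classical hard instances of Nesterov [19] and Carmon et al. [20].

## 2. Problem statement

### 2.1. Sparse polynomials on the sphere

Let $A$ be a real symmetric $N^p\times N^p$ matrix with at most $s_A$ nonzero entries in each row, and put
$$f(x)=(x^{\otimes p})^{\mathsf T}A\,x^{\otimes p},\qquad x\in\mathbb R^N,\quad |x|=1 .$$
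We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the gradient and Hessian on the sphere. For each fixed $k$, derivatives of $f$ of order $k$ have norm $O(p^k\|A\|)$.

**Problem 1.** Given $A$ with $\|A\|\le1$, a unit vector $x_0$ and $\epsilon>0$, call a unit vector $x$ a *solution* if
$$f(x)\le f(x_0)\quad\text{and}\quad|\operatorname{grad}f(x)|\le\epsilon.$$
Prepare the state $|x\rangle$ for some solution, or any mixture of such states.

Gradient descent finds a solution in $O(p^2/\epsilon^2)$ steps [21]. Problem 1 asks for less than the local minimum sought in [2].

### 2.2. Data input model

We use the oracles of [2], together with their inverses and controlled versions.

**Oracle 1 (Initial state).** A unitary that maps $|0\rangle$ to $|x_0\rangle$.

**Oracle 2 (Entries).** Given $j$ and $k$, it returns $A_{jk}$.

**Oracle 3 (Positions).** It maps $|j,l\rangle$ to $|j,k\rangle$, where $k$ is the position of the $l$th nonzero entry in row $j$.

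Our matrices satisfy $A=A^{\mathsf T}$, which is the symmetry required by the problem statement and the gradient algorithm of [2]. They are not invariant under transposition of individual tensor factors. Such a symmetrization, mentioned in [2], preserves $f$ but changes Oracle 3, and we do not grant access to the symmetrized matrix.

Throughout, $T$ is a sufficiently large integer.

## 3. A conservation law for classical oracles

### 3.1. Hidden states and reactions

Let $\Sigma$ be a set of $M$ *species* with weights $w_\alpha\ge0$. The weight $w(I)$ of a string of species is the sum of the weights of its entries. A *reaction* is a pair $\rho=(I,J)$ of strings of equal length, between $1$ and $p$, such that
$$|w(I)-w(J)|\le1 .$$
Fix a finite list of reactions, with repetitions allowed, in which each string occurs at most $s$ times as a side. Fix $W>0$. Some reactions may be *marked*, provided that both of their sides have weight at least $W$.

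Choose integers $1\le d<n$. A *site* is an element of $\Sigma\times[n]$, and we set $N=Mn$. Draw an independent uniform sign $h(z)$ for each site, and one more sign $\beta$. The hidden states are
$$|\psi_\alpha\rangle=n^{-1/2}\sum_{a=1}^n h(\alpha,a)|\alpha,a\rangle .$$
Let $V:\mathbb R^M\to\mathbb R^N$ be the isometry with these columns.

The *type* of a tuple of sites is its string of species. For each reaction $\rho=(I,J)$ of length $\ell$, and all tuples $u,v$ of types $I,J$, there is an *edge* $e=(\rho,u,v)$. It is present independently with probability $\theta_e=d/n^\ell$. Its sign $h(e)$ is the product of $h$ over all entries of $u$ and $v$, multiplied by $\beta$ if $\rho$ is marked.

A *row query* at a tuple $u$ returns all present edges with an end at $u$, together with their signs. A *sign query* returns $h(z)$ for a site of weight zero. Both may be made in superposition. The probabilities $\theta_e$ of the edges at any tuple sum to at most $\lambda=sd$.

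**Result 1 (Conservation of weight).** *Consider a quantum algorithm making $q$ row or sign queries, where $1\le q<W/2$, and put*
$$\Delta=10^4p^3q^3\lambda^{3/2}/\sqrt n.$$

*(a) If $w_\alpha\ge W$, its output $\varrho$ satisfies $\mathbb E\langle\psi_\alpha|\varrho|\psi_\alpha\rangle\le4\Delta$.*

*(b) It guesses $\beta$ with probability at most $\frac12+\sqrt{2\Delta}$.*

The bounds do not depend on the number of species or reactions. We prove them in the next three subsections.

### 3.2. Recording the queries

Defer all measurements, and regard the state of the algorithm as a function $\Phi$ of the random signs and edges. Expand it in the orthonormal basis
$$|D,S\rangle=\prod_{e\in D}\frac{\mathbf 1_e-\theta_e}{\sqrt{\theta_e(1-\theta_e)}}\ \prod_{z\in S}h(z).$$
Here $\mathbf 1_e$ indicates that $e$ is present, and $D$ is a set of edges. The set $S$ consists of sites and possibly an extra symbol $*$, with $h(*)=\beta$.

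We add sets modulo two. Let $\partial u$ be the sum of the entries of $u$. For an edge with ends $u,v$, let $\partial e=\partial u+\partial v$, with $*$ added if the edge is marked. Multiplication by $h(e)$ then sends $S$ to $S+\partial e$.

The squared norms of the coefficients of $\Phi$ form a probability distribution on pairs $(D,S)$, initially concentrated on $(\emptyset,\emptyset)$. Gates independent of the oracle preserve this distribution. A sign query can only toggle a site of weight zero in $S$.

For row queries, give each edge two answer qubits, one for its presence and one for its sign if present. In the Hadamard basis of these qubits, the query at $u$ is $e^{i\pi H}$, where
$$H=\sum_{e\text{ at }u}\mathbf 1_e\,\frac{1-\omega_e}{2},\qquad\omega_e\in\{\pm1,\pm h(e)\}.$$
The answer register determines which of the four options applies. In the basis $(e\notin D,\ e\in D)$, multiplication by $\mathbf 1_e$ has diagonal entries $\theta_e,\,1-\theta_e$ and off-diagonal entries $\sqrt{\theta_e(1-\theta_e)}$. Hence the off-diagonal part of $H$ consists of the following *moves*, for edges $e$ at $u$:

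- **(A)** For $e\in D$, add $\partial e$ to $S$.
- **(B)** Insert $e$ into $D$, with or without adding $\partial e$ to $S$, or reverse such a step. The amplitude is at most $\sqrt{\theta_e}$.
- **(C)** For $e\notin D$, add $\partial e$ to $S$. The amplitude is at most $\theta_e/2$.

Let a *configuration* $x$ consist of $(D,S)$ and the contents of the query and answer registers. Let $a_x$ be the norm of its coefficient. Under $e^{itH}$, the mean of any real function $G$ of the configuration satisfies
$$\left|\frac{d\langle G\rangle}{dt}\right|=|\langle[G,H]\rangle|\le\sum_{\text{moves }x\to y}|G(x)-G(y)|\;|\text{amplitude}|\;a_xa_y .\tag{1}$$
We call the sum of $|\text{amplitude}|\,a_xa_y$ over a set of moves its *flux*.

Suppose that $e$ has ends $u$ and $v$. We call it *fresh* for $(D,S)$ if the sites of $v$ are distinct and none of them occurs in $u$, in $S$, or on an edge of $D$. A move (B) is fresh if $e$ is fresh for the configuration without $e$. Define the size
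$$\mathcal N(D,S)=|D|+\#\{\text{sites of }S\text{ on no edge of }D\}.$$
At most $2p\mathcal N$ sites lie in $S$ or on $D$.

Put $K=256p^2q^2\lambda$. Lemma 1 in Appendix A shows that $\langle\mathcal N\rangle+\lambda\le K$ throughout the algorithm. It also shows that the moves (C) and the non-fresh moves (B) have total flux at most $9pK\sqrt{\lambda/n}$.

### 3.3. Single query

Give each site the weight of its species, and give $*$ the weight $W$. Define the *charge*
$$Q(D,S)=\min\Big\{W,\ \min_{D'\subseteq D}w\Big(S+\sum_{e\in D'}\partial e\Big)\Big\}.$$
For a query at a tuple $u$ of type $I$, put $w^-=\max\{w(I)-1,0\}$ and
$$Q_u(D,S)=\min\{Q(D,S),\ Q(D,S+\partial u)+w^-\}.$$
Adding $\partial u$ changes the charge by at most $w(I)$, so
$$Q-1\le Q_u\le Q.\tag{2}$$

The key fact is that moves (A) and fresh moves (B) preserve $Q_u$ exactly. For (A) this follows from the definition. It therefore suffices to consider a fresh insertion that leaves $S$ unchanged. Let its other end $v$ have type $J$. No other edge can cancel the sites of $v$, so using $e$ in the minimum costs exactly $w(J)$ on those sites. If $e$ is unmarked, this gives
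$$\begin{aligned}Q(D+e,S)&=\min\{Q(D,S),\ Q(D,S+\partial u)+w(J)\},\\ Q(D+e,S+\partial u)&=\min\{Q(D,S+\partial u),\ Q(D,S)+w(J)\}.\end{aligned}$$
Since $w(J)\ge w^-\ge0$, substitution yields $Q_u(D+e,S)=Q_u(D,S)$. If $e$ is marked, then $w(J)\ge W$, and neither charge changes.

### 3.4. Multiple queries

Fix $S_0\in\{\emptyset,\{*\}\}$ and let $Q_0=Q(\emptyset,S_0)$, which is $0$ or $W$. Adding $S_0$ does not affect freshness. During query $k+1$, apply (1) to the indicator of the event
$$Q_0-k-1\le Q_u(D,S+S_0)\le Q_0+k.$$
By (2), this event contains $\{|Q(D,S+S_0)-Q_0|\le k\}$ and is contained in $\{|Q(D,S+S_0)-Q_0|\le k+1\}$. Only moves (C) and non-fresh moves (B) can leave it. Its probability therefore falls by at most $9\pi pK\sqrt{\lambda/n}$ during the query. Sign queries preserve the charge. After $q$ queries,
$$\Pr\big[\,|Q(D,S+S_0)-Q_0|>q\,\big]\le9\pi qpK\sqrt{\lambda/n}\le\Delta.\tag{3}$$

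For part (a), let $\Phi_z$ be the component of $\Phi$ whose output register holds the site $z$. The expected overlap is the squared norm of $n^{-1/2}\sum_z h(z)\Phi_z$, where the sum runs over the sites of species $\alpha$. By (3), removing the configurations with $Q>q$ changes this norm by at most $\sqrt\Delta$.

The coefficient at $(D,S)$ then receives a contribution from $z$ only if $Q(D,S+z)\le q$. Since $w_\alpha\ge W>q$, the site $z$ must lie in $S$ or on $D$. There are at most $2p\mathcal N(D,S)\le2p(\mathcal N(D,S+z)+1)$ such sites. By Cauchy–Schwarz, the remaining squared norm is at most $2pK/n\le\Delta$. This proves (a).

For part (b), consider the event that $Q(D,S)\le q$ and $Q(D,S+*)>q$. Since $W>2q$, it has probability at least $1-2\Delta$ by (3). Multiplication by $\beta$ toggles $*$ and maps this event into its complement. If $Z$ is the algorithm's $\pm1$ guess, it follows that $|\mathbb E[\beta Z]|\le2\sqrt{2\Delta}$. This completes the proof of Result 1.

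### 3.5. From reactions to sparse polynomials

From now on, $n=2^{4T}$, $W=2^{T/2}$, and $M,p\le\mathrm{poly}(T)$. For $z\in\mathbb R^M$, write $z_I=\prod_kz_{I_k}$. Call a form $g$ of degree $2\ell$ *balanced* if
$$g(z)=\sum_{\rho=(I,J)}c_\rho\,z_Iz_J$$
for a list of reactions of length $\ell$ with $s,|c_\rho|\le\mathrm{poly}(T)$. Its matrix $B=\frac12\sum_\rho c_\rho(|I\rangle\langle J|+|J\rangle\langle I|)$ has polynomial norm. Define
$$A_\rho=\frac1d\sum_{(\rho,u,v)\text{ present}}h(\rho,u,v)\,|u\rangle\langle v|,\qquad A_g=\frac12\sum_\rho c_\rho(A_\rho+A_\rho^{\mathsf T}).$$

By Lemma 2 in Appendix A, a suitable $d=\mathrm{poly}(T)$ makes $A_g$ polynomially sparse and brings it within any prescribed inverse polynomial distance of $V^{\otimes\ell}B(V^{\mathsf T})^{\otimes\ell}$. This fails with probability at most $2^{-T}$. Thus $A_g$ approximately represents $g(V^{\mathsf T}x)$, or $\beta g(V^{\mathsf T}x)$ if its reactions are marked. We call this replacement *sparsification*. Our hard families consist of the outcomes for which it succeeds.

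Each matrix $A$ below is a linear combination of the identity, matrices $A_g$ with $\ell=p$, and tensor products of identities with matrices $A_g$ having $\ell=1$ on the first two factors. A row of $A$ is therefore determined by three row queries. Including uncomputation, Oracles 2 and 3 cost at most six queries each. We always take $x_0=Vz_0$ with $z_0$ supported on species of weight zero, so Oracle 1 costs one sign query.

Consequently, Result 1 applies to every algorithm making at most $2^{T/2-4}$ calls to Oracles 1–3, with $\Delta\le2^{-T/2}\mathrm{poly}(T)$.

## 4. Quartic polynomials

**Result 2 (Quartics without saddle points below the initial value).** *There is a family of instances of Problem 1 with $p=2$, $N=2^{O(T)}$ and $s_A,1/\epsilon\le\mathrm{poly}(T)$ with the following properties. At every solution, $\operatorname{Hess}f\succeq\epsilon$ and $|f|\ge10^{-5}\epsilon$, and $f$ has the same sign as $\min f$. A quantum algorithm for this family needs more than $2^{T/2-4}$ calls to Oracles 1–3 for either of these tasks:*

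*(a) preparing a state within trace distance $1/400$ of a mixture of solutions;*

*(b) finding the sign of $\min f$ with probability at least $2/3$.*

Take variables $z=(r,y,a_0,\dots,a_T,b_0,\dots,b_{T-1})$. The species $a_t$ has weight $2^t$, and all others have weight zero. Let $g$ be the sum of the squares of the following $2T+2$ residuals, where $0\le t<T$:
$$\begin{aligned}R_{\rm in}&=T^{-4}r\,(a_0-\sqrt{2T}\,r),& R_{\rm norm}&=|z|^2-100T^2r^2,\\ R_t&=b_t^2-a_t^2-r^2,& R'_t&=a_{t+1}b_t-a_t^2 .\end{aligned}$$

This form is balanced. A product of two squares corresponds to a reaction $(I,I)$. The only other monomials are $r^3a_0$ and $a_t^2a_{t+1}b_t$, which correspond to
$$(r,r)\leftrightarrow(r,a_0),\qquad(a_t,a_t)\leftrightarrow(a_{t+1},b_t).$$
Let $z_0$ be the unit vector with $a_t=0$, $b_t=r=1/(10T)$ and $y>0$. Only $R_{\rm in}$ is nonzero there.

**Conditioning.** Consider a unit vector with $g(z)\le2g(z_0)$. Each residual is at most $2T^{-7/2}/(100T^2)$ in absolute value. In particular, $100T^2r^2=1+o(1)$.

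For the following estimates, divide the other variables by $r$ and the residuals by $r^2$. Then $|a_0|\le3.5\sqrt T$ and $|R_t|,|R'_t|\le T^{-3}$. Hence
$$b_t^2\ge a_t^2+\tfrac12,\qquad|a_{t+1}|\le|a_t|+2T^{-3}.$$
It follows that $a_t^2\le13T$, $b_t^2\le14T$ and $y^2\ge60T^2$.

We claim that a tangent displacement is bounded by $\mathrm{poly}(T)$ times the resulting change $|dR|$ in the residuals. The unscaled residual $R_{\rm norm}$ controls $dr$, and $R_{\rm in}$ then controls $da_0$. Put
$$k_t=\frac{a_{t+1}}{b_t}=\frac{a_t^2+R'_t}{b_t^2}\in[-2T^{-3},1].$$
Differentiating $R_t$ and $R'_t$ gives
$$d(a_{t+1}^2)=k_t(2-k_t)\,d(a_t^2)+2k_t\,dR'_t-k_t^2\,dR_t .$$
Since $|k_t(2-k_t)|\le1$, every $d(a_t^2)$ is at most $\mathrm{poly}(T)|dR|$. The same bound follows for $db_t$ and $da_{t+1}$ because $|b_t|\ge\frac12$, and for $dy$ from the sphere constraint. This proves the claim.

The Jacobian $\mathcal J$ of the residuals on the sphere is square, and by the claim its least singular value is at least some $\sigma=1/\mathrm{poly}(T)\le1$. Since $\operatorname{grad}g=2\mathcal J^{\mathsf T}R$ and $\operatorname{Hess}g=2\mathcal J^{\mathsf T}\mathcal J+2\sum_iR_i\operatorname{Hess}R_i$, we obtain
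$$|\operatorname{grad}g|\ge2\sigma\sqrt g,\qquad\operatorname{Hess}g\succeq2\sigma^2-\mathrm{poly}(T)\sqrt g.\tag{4}$$

**Location of the minima.** Suppose also that $g$ is a sufficiently small inverse polynomial. In the scaled variables, $a_0^2\ge2T-1$, and
$$a_{t+1}^2=\frac{(a_t^2+R'_t)^2}{a_t^2+1+R_t}\ge a_t^2-1-3T^{-3}.$$
Thus $a_t^2\ge T-2$ for all $t$. Let $\Pi$ project onto the species $a_t$ with $t\ge T/2$, all of which have weight at least $W$. Undoing the scaling gives
$$|\Pi z|^2\ge1/250.\tag{5}$$

**The instance.** Choose $C=\mathrm{poly}(T)$ with $C\ge1$ and $C\ge2\max_{|z|=1}g$. Set
$$F(x)=g(V^{\mathsf T}x)+C\big(|x|^4-|V^{\mathsf T}x|^4\big),\qquad x_0=Vz_0.$$
Let $\epsilon$ be a sufficiently small inverse polynomial. Let $f$ be a sparsification, with matrix error at most $\epsilon^2$, of
$$F(x)+\beta\frac{\epsilon}{100}\,|\Pi V^{\mathsf T}x|^2|x|^2 .$$
The last term uses marked reactions $(\alpha,\alpha)$ of length one.

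Every solution for $f$ satisfies $F(x)\le2g(z_0)$ and $|\operatorname{grad}F(x)|\le2\epsilon$. Write $x=\cos\phi\,Vz+\sin\phi\,x'$, where $z$ and $x'$ are unit vectors, $V^{\mathsf T}x'=0$ and $0\le\phi\le\pi/2$. Then
$$F(x)=C-\cos^4\!\phi\,\big(C-g(z)\big)\ \ge\ \max\{g(z),\ C(1-\cos^4\phi)\}.$$
Hence $g(z)\le2g(z_0)$ and $\cos^4\phi\ge\frac12$.

The gradient of $F$ has orthogonal components of lengths $4\cos^3\!\phi\,\sin\phi\,(C-g)$ and $\cos^3\!\phi\,|\operatorname{grad}g|$. With (4), this gives $\sin\phi\le2\epsilon$ and $\sqrt{g(z)}\le2\epsilon/\sigma$.

At $Vz$, the Hessian of $F$ is $\operatorname{Hess}g\oplus4(C-g)\mathbb 1$. By (4) and the bound on third derivatives,
$$\operatorname{Hess}f(x)\succeq2\sigma^2-\mathrm{poly}(T)\,\epsilon\succeq\epsilon.$$
Moreover, $0\le F(x)\le\mathrm{poly}(T)\epsilon^2$, and (5) gives $|\Pi V^{\mathsf T}x|^2\ge1/300$. The polynomials in these bounds do not depend on $\epsilon$. Therefore $\beta f(x)\ge10^{-5}\epsilon$ at every solution, including the global minimizers.

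An algorithm for task (a) would output a state with weight at least $1/300-1/400$ on the range of $V\Pi$. This contradicts Result 1(a), summed over at most $T$ species. An algorithm for task (b) would find $\beta$, contradicting Result 1(b). Finally, divide $A$ and $\epsilon$ by a fixed polynomial upper bound on $\|A\|$. This proves Result 2.

## 5. Strongly convex polynomials

The quartics above need not be convex between the initial guess and the minimum. For $p=1$, strong convexity at the initial guess implies a spectral gap and a good overlap with the minimizer, so phase estimation solves the problem efficiently. We now show that this fails when the degree is allowed to grow.

**Result 3 (Polynomials that are strongly convex on a ball).** *There is a family of instances with $\|A\|\le1$, $N=2^{O(T)}$ and $p,s_A,1/\epsilon\le\mathrm{poly}(T)$ with the following properties. On a geodesic ball centred at $x_0$ we have $\operatorname{Hess}f\succeq\epsilon$, and on its boundary $f>f(x_0)$. Let $x^\ast$ be the unique minimizer in this ball. A quantum algorithm for this family needs more than $2^{T/2-4}$ calls to Oracles 1–3 to prepare $|x^\ast\rangle$ within trace distance $\epsilon$, or to estimate $f(x^\ast)$ within $\epsilon$ with probability at least $2/3$.*

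We start from a quadratic chain. Its couplings do not conserve weight, so we switch each one on only when many nearby species are occupied. Those species can then absorb the weight difference. The switch must be designed to preserve convexity.

**A convex chain.** Set
$$\tau=T^{-4},\quad\delta=T^{-7},\quad m=T^2/\delta^2,\quad\eta=\frac{\delta}{8\sqrt m},\quad\mu=\frac1{100(T+1)^2}.$$
There are two species $r_1,r_2$ of weight zero, and levels $t=0,\dots,T$ of $m$ species each. The weights in level $t$ lie in $[2^{t-1},2^t]$ and are chosen in Appendix B.

Write $z=(r_1,r_2,v)$ and $z_0=(2,1,0)/\sqrt5$. Near $z_0$, use the coordinates $\zeta=z-\langle z_0,z\rangle z_0$, and consider the ball $|\zeta|\le T^{-2}$. Define
$$X_t=\frac1{\sqrt m}\sum_{l\in\text{level }t}v_l,\qquad Y_t=X_{t+1}-X_t,\qquad L_t=\frac1{\sqrt m}\sum_{l\in\text{levels }t,\,t+1}\sqrt{v_l^2+\eta^2}.$$
The function $L_t$ is convex, and $L_t\ge|Y_t|$.

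Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth convex function $\varphi$ that vanishes on $(-\infty,0]$, is affine on $[3,\infty)$, and has $\varphi''=20\|\chi''\|_\infty$ on $[1,2]$. Put
$$g(\zeta)=(X_0-\tau)^2+\sum_{t<T}\Big[Y_t^2\chi(L_t/\delta)+\delta^2\varphi(L_t/\delta)\Big]+\mu|\zeta|^2 .\tag{6}$$

The function $Y^2\chi(L)+\varphi(L)$ is nondecreasing in $L$, and it is convex on $|Y|\le L$. Indeed, its Hessian is diagonal and nonnegative unless $1\le L\le2$. In that range, the standard inequality $\chi'^2\le2\|\chi''\|_\infty\chi$ for nonnegative functions shows that the determinant satisfies
$$2\chi\,(Y^2\chi''+\varphi'')-4Y^2\chi'^2\ge2\chi\,\big(\varphi''-20\|\chi''\|_\infty\big)=0,$$
and the diagonal entries are nonnegative. Each bracket in (6) is therefore convex, and $\nabla^2g\succeq2\mu$.

We also have $\zeta\cdot\nabla Y_t=Y_t$ and $0\le\zeta\cdot\nabla L_t\le\min\{L_t,\sqrt2|\zeta|\}$. Hence, on the ball,
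$$|\zeta\cdot\nabla g|=O(|\zeta|^2+\tau|\zeta|+T\delta|\zeta|)=O(T^{-4}).\tag{7}$$

At the point $\zeta=(0,0,v)$ with all $v_l=\tau/\sqrt m$, every $X_t$ equals $\tau$, and
$$g\le\mu(T+1)\tau^2+O(T\delta\tau)\le\frac{\tau^2}{50(T+1)}.\tag{8}$$
On the other hand, $Y_t^2\chi(L_t/\delta)\ge Y_t^2-4\delta^2$. By Cauchy–Schwarz,
$$X_T\le\tau/2\quad\Longrightarrow\quad g\ge\frac{\tau^2}{4(T+1)}-4T\delta^2\ge\frac{\tau^2}{5(T+1)}.\tag{9}$$

Lemma 4 in Appendix B provides a balanced form $\hat g$ of degree $2p=\mathrm{poly}(T)$ whose restriction to the ball is within $T^{-10}$ of $g$ in $C^2$.

**The instance.** Put $x_0=Vz_0$, and now let $\zeta=x-\langle x_0,x\rangle x_0$. Split $\zeta=\zeta_\parallel+\zeta_\perp$ along the range of $V$ and its orthogonal complement, and identify that range with $\mathbb R^M$. Define
$$F(x)=\hat g(V^{\mathsf T}x)+C\big(|x|^2-|V^{\mathsf T}x|^2\big)\big(5|x|^2-4\langle x_0,x\rangle^2\big)|x|^{2p-4}.$$
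On the sphere, the second term is $C|\zeta_\perp|^2(1+4|\zeta|^2)$.

Along a unit-speed geodesic in the ball, $\ddot\zeta=-\zeta$ and $1-T^{-4}\le|\dot\zeta|^2\le1$. The second derivative of $|\zeta_\perp|^2(1+4|\zeta|^2)$ is
$$2|\dot\zeta_\perp|^2(1+4|\zeta|^2)+32(\zeta_\perp\!\cdot\dot\zeta_\perp)(\zeta\cdot\dot\zeta)+|\zeta_\perp|^2\big(8|\dot\zeta|^2-2-16|\zeta|^2\big),$$
which is at least $|\dot\zeta_\perp|^2+|\zeta_\perp|^2$.

Write the first term of $F$ in coordinates as $G(\zeta)=G(\zeta_\parallel)+E(\zeta)$. The function $E$ is even in $\zeta_\perp$ and vanishes at $\zeta_\perp=0$. Its derivatives up to order four are polynomially bounded. By Taylor's theorem, $|E|\le\mathrm{poly}(T)|\zeta_\perp|^2$, and its second derivative along the geodesic is at most $\mathrm{poly}(T)(|\dot\zeta_\perp|^2+|\zeta_\perp|^2)$ in absolute value.

A sufficiently large polynomial $C$ dominates these errors. Using (7), we obtain throughout the ball
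$$\ddot F\ge2\mu|\dot\zeta_\parallel|^2+|\dot\zeta_\perp|^2-O(T^{-4})\ge\mu,\qquad F\ge g(\zeta_\parallel)+|\zeta_\perp|^2-T^{-10}.\tag{10}$$

Let $\Pi$ project onto level $T$. Using marked reactions for the last term, let $f$ be a sparsification of
$$F(x)+\beta T^{-10}|\Pi V^{\mathsf T}x|^2|x|^{2p-2}$$
with matrix error at most $T^{-20}/p^2$. By (10), $\operatorname{Hess}f\succeq\mu/2$ on the ball. On its boundary $f\ge\mu T^{-4}/2$, whereas $f(x_0)=O(T^{-8})$.

By (8)–(10), the minimizers of both $F$ and $f$ in the ball have $X_T>\tau/2$, and hence $|\Pi V^{\mathsf T}x|^2\ge\tau^2/4$. Result 1(a) therefore excludes preparing $|x^\ast\rangle$ within trace distance $\tau^2/8$.

The minimum $F^\ast$ of $F$ over the ball does not depend on the hidden signs or edges. Evaluating at the two minimizers shows that
$$\beta\big(f(x^\ast)-F^\ast\big)\ge T^{-18}/5.$$
Result 1(b) therefore excludes estimating $f(x^\ast)$ within $T^{-18}/10$. Dividing $A$ by a fixed polynomial bound on its norm, and taking $\epsilon$ to be a sufficiently small inverse polynomial, proves Result 3.

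## 6. Discussion and conclusion

In the sparse-row model, the exponential cost of quantum gradient descent belongs to the optimization problem itself. For quartics, gradient descent solves Problem 1 in $O(1/\epsilon^2)$ steps, but every quantum algorithm needs $\exp(\epsilon^{-\Omega(1)})$ queries in the worst case. This holds even when the sparsity and $\log N$ are polynomial in $1/\epsilon$ and there is no saddle point below the initial value. The bound covers Newton steps, adiabatic evolution, linearization and any other method built from the same oracles. Since the whole quartic instance can be read with $\mathrm{poly}(N)$ classical queries, the quantum query advantage on this family is at most polynomial.

The obstruction requires no instability of the descent. The minimizer contains a state worth exponentially many copies of the available ones, and Result 1 shows that classical access to the coefficients does not lower that price. Result 1 applies to arbitrary sparse systems of weighted reactions, so it may be useful for other state preparation problems.

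Several questions remain. We have not determined the optimal power of $1/\epsilon$ in the exponent. Result 3 needs growing degree, and does not settle strongly convex polynomials of fixed degree under the normalization and accuracy used here. Our argument also gives no bound when the algorithm can list rows of the partial transposes of $A$, or when it is given a circuit for the coefficients.

## Appendix A. Estimates for the random oracle

**Lemma 1.** *At all times during the first $q$ queries, $\langle\mathcal N\rangle+\lambda\le K=256p^2q^2\lambda$. The moves (C) and the non-fresh moves (B) have total flux at most $9pK\sqrt{\lambda/n}$.*

*Proof.* Consider any collection of insertions. Let $\vartheta(x)$ be the sum of $\theta_e$ over the edges that the collection inserts at configuration $x$. Each edge gives at most two moves, and a configuration can be reached by at most $2|D|$ insertions. By Cauchy–Schwarz, these moves and their reverses have flux at most
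$$4\sqrt{\langle\vartheta\rangle\langle\mathcal N\rangle}.\tag{11}$$

Moves (A) preserve $\mathcal N$, and the others change it by at most $2p$. Always $\vartheta\le\lambda$, and the flux of (C) is at most $\lambda/2$. Thus (1) gives
$$\frac{d\langle\mathcal N\rangle}{dt}\le2p\Big(4\sqrt{\lambda\langle\mathcal N\rangle}+\lambda/2\Big)\le9p\sqrt\lambda\,\sqrt{\langle\mathcal N\rangle+\lambda}.$$
A row query therefore increases $\sqrt{\langle\mathcal N\rangle+\lambda}$ by at most $15p\sqrt\lambda$. A sign query increases it by at most $1$. Its initial value is $\sqrt\lambda$, which proves the first claim.

Each entry of a uniformly random tuple of a given type hits $u$, $S$, an edge of $D$, or an earlier entry with probability at most $2p(\mathcal N+1)/n$. For non-fresh insertions we thus have $\vartheta\le2p^2\lambda(\mathcal N+1)/n$. By (11), their flux, including reverses, is at most $6pK\sqrt{\lambda/n}$.

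For (C), fix $u$, the reaction, the side on which $u$ occurs, and all entries of the other end except its last site $z$. Then $\partial e=S'+z$, where $S'$ is fixed and contains at most $2p$ sites. Consider
$$\frac1n\sum_z\sum_xa_x\,a_{x+S'+z}.$$
The terms with $z\in S'$ contribute at most $2p/n$ times the probability of $u$. In every other term, $z$ belongs to the set $S$ of exactly one of the two configurations. By symmetry and Cauchy–Schwarz, these terms contribute at most
$$\frac2{\sqrt n}\Big(\sum_x2p\,\mathcal N(x)a_x^2\Big)^{1/2}\Big(\sum_xa_x^2\Big)^{1/2},$$
where the sums run over configurations with this $u$.

For each $u$, the flux of (C) is bounded by a combination of these averages with total coefficient at most $\lambda/2$. Summing over $u$ with Cauchy–Schwarz bounds it by
$$\lambda\big(\sqrt{2pK/n}+p/n\big)\le3pK\sqrt{\lambda/n}.\qquad\square$$

**Lemma 2.** *Let $g$ be balanced and let $1/\xi\le\mathrm{poly}(T)$. For every sufficiently large $d=\mathrm{poly}(T)$, with probability at least $1-2^{-T}$, the matrix $A_g$ has at most $2sd$ nonzero entries per row and*
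$$\big\|A_g-V^{\otimes\ell}B(V^{\mathsf T})^{\otimes\ell}\big\|\le\xi.$$
*For marked reactions, $B$ is replaced by $\beta B$.*

*Proof.* We use the matrix Bernstein inequality [22]. It states that a sum of independent, mean-zero $k\times k$ matrices, each of norm at most $R$, whose row and column variance matrices have norm at most $\sigma^2$, has norm at least $t$ with probability at most $2k\exp\big(-\tfrac{t^2/2}{\sigma^2+Rt/3}\big)$.

Condition on the signs. The mean of $A_\rho$ is $V^{\otimes\ell}|I\rangle\langle J|(V^{\mathsf T})^{\otimes\ell}$, times $\beta$ if $\rho$ is marked. We may take $R=\sigma^2=1/d$. For $t\le1$, a deviation of $t$ then has probability at most $2n^pe^{-3dt^2/8}$.

By the Chernoff bound, a tuple has more than $2d$ edges on a given side of a given reaction with probability at most $e^{-d/3}$. There are at most $2^{\mathrm{poly}(T)}$ tuples and reactions, so a union bound applies for polynomial $d$. Each string occurs at most $s$ times, so the total error is at most $st\max_\rho|c_\rho|$. Choose $t$ to make this at most $\xi$. $\square$

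## Appendix B. Making the convex chain balanced

**Lemma 3.** *There are weights $w_l\in[2^{t-1},2^t]$ for the species in each level $t$, and an integer $H=\mathrm{poly}(T)$, with the following property. Let $t<T$, let $U$ contain at least $\delta^2m/4$ species from levels $t$ and $t+1$, and let $|x|\le2^t$. Then there are integers $|\kappa_l|\le H$ such that*
$$\Big|\sum_{l\in U}\kappa_lw_l-x\Big|\le\tfrac12.$$

*Proof.* Choose the weights independently and uniformly, and put $\nu=\delta^2/1000$. For $\theta\ge2^{-t-2}$ and $l$ in either level, $\theta w_l$ is uniform on an interval of length at least $1/8$. It lies within $2\nu$ of an integer with probability at most $36\nu$. By the Chernoff bound, this happens for at least $\delta^2m/4$ of the $2m$ species with probability $e^{-\Omega(\delta^2m)}=e^{-\Omega(T^2)}$.

Take a union bound over $t$ and over a grid of spacing $\nu2^{-T}$ in $[2^{-t-2},4^T]$. This involves $2^{O(T)}$ events. We obtain weights such that, for every admissible $U$ and every $\theta$ in this interval, some $\theta w_l$ with $l\in U$ is at distance more than $\nu$ from the integers.

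Let $H=\lceil T/\nu^2\rceil$, and draw the $\kappa_l$ independently from $\mathrm{Bin}(2H,\frac12)-H$. The tent function $\Lambda(y)=\max\{1-2|y|,0\}$ has Fourier transform $\hat\Lambda(\theta)=2\sin^2(\pi\theta/2)/(\pi\theta)^2$, which is nonnegative and has integral $1$. Fourier inversion gives
$$\mathbb E\,\Lambda\Big(\sum_{l\in U}\kappa_lw_l-x\Big)=\int\hat\Lambda(\theta)\cos(2\pi\theta x)\prod_{l\in U}\cos^{2H}(\pi\theta w_l)\,d\theta .$$
The integrand is nonnegative for $|\theta|\le2^{-t-2}$. It is bounded below by a positive constant for $|\theta|\le2^{-T}/(10mH)$. The range $2^{-t-2}\le|\theta|\le4^T$ contributes at most $\cos^{2H}(\pi\nu)\le e^{-9T}$ in absolute value, and the remaining tail contributes at most $2\cdot4^{-T}$. The expectation is therefore positive, so suitable integers exist. $\square$

**Lemma 4.** *With these weights, there is a balanced form $\hat g$ of degree $\mathrm{poly}(T)$ that is within $T^{-10}$ of the function (6) in $C^2$ on the ball $|\zeta|\le T^{-2}$.*

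*Proof.* On the ball, (6) is a sum of polynomially many terms $G(z^2)z_iz_j$. Here $z^2$ is the vector of squared coordinates, and $G$ is a smooth function on the simplex whose derivatives up to order three are polynomially bounded. To obtain this form, multiply functions of $z^2$ by $|z|^2=1$, and multiply the linear term $X_0$ by $r_1/\sqrt{r_1^2}$, smoothed away from the ball.

All these terms satisfy $|w_i-w_j|\le1$, except possibly the *coupling terms* $\pm m^{-1}\chi(L_t/\delta)\,v_iv_j$. Multiply each coupling term by a smooth function of $(r_1^2,r_2^2)$ that equals $1$ on the ball and vanishes unless $r_2^2\ge1/10$ and $2\le r_1^2/r_2^2\le8$.

*Approximation.* Replace each $G$ by its Bernstein polynomial
$$\sum_{|k|=P}\binom Pk\,G(k/P)\,z^{2k},$$
where $k$ ranges over vectors of nonnegative integers and $\binom Pk$ is the multinomial coefficient. Its first and second derivatives on the simplex are multinomial averages of difference quotients of $G$, up to a factor $1-O(1/P)$. The mean distance of $k/P$ from $z^2$ is $O(P^{-1/2})$. The $C^2$ error is therefore at most $\mathrm{poly}(T)/\sqrt P$.

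We take $P$ to be a sufficiently large polynomial and call the resulting form $\hat g$. It has degree $2p$ with $p=P+1$. It remains to express each of its terms $c\binom Pkz^{2k}z_iz_j$ through reactions.

For a term that is not a coupling term, append $i$ and $j$, respectively, to each string with occupation vector $k$. This gives $\binom Pk$ reactions with coefficient $c$.

*Balancing a coupling term.* If $c\ne0$, then $L_t>\delta$ at the point with $v_l^2=k_l/P$. Thus $m^{-1/2}\sum|v_l|>3\delta/4$, with the sum over the two levels. Coordinates with $|v_l|<\eta$ contribute at most $\delta/4$. By Cauchy–Schwarz, at least $\delta^2m/4$ of these species have $k_l\ge\eta^2P$.

Divide $[\eta^2P/2,\eta^2P)$ into $2m+1$ equal windows, each longer than $2H+2$. Choose a window containing none of the $2m$ values $k_l$, and let $U$ be the set of species of the two levels that lie above it. Apply Lemma 3 with $x=(w_j-w_i)/2$, choosing $(\kappa_l)_{l\in U}$ as a fixed function of $(t,U,i,j)$.

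Extend $\kappa$ by integers $\kappa_1,\kappa_2$ on $r_1,r_2$, and by zero elsewhere, so that
$$\sum_l\kappa_l=0,\qquad\Big|\sum_{l:\,\kappa_l\ne0}\kappa_l\ln k_l\Big|\le\ln8.$$
This is possible because, after eliminating $\kappa_2$, the second sum equals
$$\kappa_1\ln(k_1/k_2)+\sum_{l\in U}\kappa_l\ln(k_l/k_2),$$
and $2\le k_1/k_2\le8$. Since $\eta^2/2\le k_l/k_2\le10$ on $U$, all entries of $\kappa$ are bounded by a polynomial in $T$ that does not depend on $P$. For large $P$,
$$\binom P{k\pm\kappa}\Big/\binom Pk=\exp\Big(\mp\sum\kappa_l\ln k_l+O\Big(\sum\kappa_l^2/k_l\Big)\Big)\ge\frac19 .$$

There are thus at least $\frac19\binom Pk$ strings with occupation vector $k+\kappa+e_i$, and at least as many with occupation vector $k-\kappa+e_j$. Match $\lceil\frac19\binom Pk\rceil$ strings of the first kind with distinct strings of the second. Each matched pair $(I,J)$ satisfies
$$z_Iz_J=z^{2k}z_iz_j,\qquad|w(I)-w(J)|=\Big|2\sum_l\kappa_lw_l+w_i-w_j\Big|\le1.$$
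These pairs are reactions, and they represent the term exactly with equal coefficients of size at most $9|c|$.

*Sparsity.* Suppose that we know a string, the side on which it occurs, the triple $(t,i,j)$, the window and $\kappa_1$. Comparing its occupation numbers with the midpoint of the window recovers $U$. This determines $\kappa$, then $k$, and then the reaction. There are only polynomially many choices for the additional data, so each string occurs in polynomially many reactions. $\square$
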